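\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\S}{\mathbb S}
\newcommand{\Qcal}{\mathcal Q}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\dd}{\mathrm d}
\newcommand{\dist}{\mathrm d_R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\osc}{osc}

\title{Wasserstein Barycentres of Circular Measures:\\ Global Convergence and Exact Computation in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study barycentres in the 2-Wasserstein space of the circle. Although this space is curved, we show that the barycentre problem is a convex problem with one real unknown per measure. We then prove that an exact barycentre of any number of discrete measures, with $N$ atoms in total and common denominator $U$, can be computed in time $N^{1+o(1)}\log^{O(1)}U$. The algorithm solves a few sparse minimum-cost circulation problems. Conversely, the dual of every minimum-cost circulation problem can be encoded as a circular barycentre problem of linear size. We also settle the convergence of the Procrustes algorithm, left open by Beraha and Pegoraro. For absolutely continuous data it always converges. It reaches the barycentre from every starting point, however the data are rotated, if and only if at most one measure lacks full support. For densities bounded above and below, the rate is geometric and independent of the number of measures.
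\end{abstract}
\textbf{Keywords}: Optimal Transport, Circular Measures, Fr\'echet Mean, Procrustes Algorithm, Minimum-Cost Flow

\section{Introduction}

In distributional data analysis every observation is a probability measure. Many such observations live on a circle, for instance distributions of wind directions, daily activity profiles and hue histograms. When they are compared in the Wasserstein distance, the analysis usually starts from their barycentre. It is the average of the sample, the centre of a cluster, and the point at which the space is linearised for Principal Component Analysis (PCA).

On the real line the barycentre is found by averaging quantile functions, which for discrete data amounts to sorting. On the circle there is no such formula. The Wasserstein space has unbounded nonnegative curvature \citep{gomes}, and the barycentre of unimodal measures can have several modes. \citet{bp} developed a PCA for circular measures and applied it to measurements of the optic nerve. They centre it at the output of a fixed-point iteration, the Procrustes algorithm, and leave open whether this output is the barycentre.

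In this paper we answer that question, and the more basic one behind it: how hard is it to compute a barycentre on the circle? It turns out that closing the line into a circle changes the problem from sorting into minimum-cost flow.

\subsection{Related Works}

Wasserstein barycentres were introduced by \citet{agueh}. They were studied on manifolds by \citet{kim} and on metric graphs by \citet{bertrand}. On the circle, two cases are well understood. For two measures, \citet{delon} reduce optimal transport to the minimisation of a convex function of one shift, which they carry out in nearly linear time. Their convexity theorem is our starting point. For measures with one atom each, the problem is that of the intrinsic mean of points, solved by listing the local minima \citep{charlier,hotz}. For general data one can work in a fixed tangent space \citep{lcot}, which changes the metric and hence the barycentre.

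For discrete measures in $\R^d$, barycentres can be computed in polynomial time when $d$ is fixed \citep{ab21,geometric}, and the problem is NP-hard when $d$ is part of the input \citep{ab22}. The polynomial algorithms solve an exponentially large linear programme with the help of a geometric oracle. To our knowledge, no exact algorithm with running time close to linear was known on the circle, or on any other closed manifold.

The Procrustes algorithm is due to \citet{alvarez} and \citet{zemel}. They show in $\R^d$ that its limit points are stationary, so that it finds the barycentre if there is only one stationary point. Geometric convergence is known for Gaussian data \citep{chewi}. On the circle, \citet{bp} certify the output when the logarithmic map preserves all pairwise distances between the data. This is a flatness condition, and we need nothing of the kind.

Our algorithm uses ideas from combinatorial optimisation. Sums of convex functions of differences are dual to network flows \citep{aho}, and \citet{bach} explains the link between monotone couplings and submodularity. Sparse graph approximations of dense submodular functions appear in \citet{veldt}. The idea of reaching high accuracy by repeatedly approximating a nonnegative residual by a graph is taken from \citet{axiotis}. We use the flow algorithm of \citet{chen} as a black box.

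\subsection{Our Contribution and Outline}

We first show that the barycentre is an average of shifted quantile functions, and that the shifts minimise a convex function (Theorem~\ref{thm:convex}). This is a short step from \citet{delon}, and our two main results rest on it.

The first describes the behaviour of the Procrustes algorithm (Theorems~\ref{thm:procrustes} and~\ref{thm:rate}). The algorithm acts on the shifts as an order-preserving map, which forces it to converge. The only obstruction to reaching the barycentre comes from gaps in the supports of the data. One measure with gaps is harmless, while any two can stall the algorithm.

The second is an exact algorithm for arbitrary discrete data, whose running time is almost linear in the size of the input (Theorem~\ref{thm:exact}). There is no restriction on the number of measures or on the support of the barycentre. The convex problem has quadratically many terms, so it cannot even be written down in this time. We avoid writing it down by means of an explicit dual problem, whose residual can be approximated within a factor of two by a sparse network. Flows cannot be avoided: Theorem~\ref{thm:converse} encodes an arbitrary network in a circular barycentre problem.

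Section~\ref{sec:background} collects background material and Section~\ref{sec:convex} gives the convex formulation. Section~\ref{sec:procrustes} treats the Procrustes algorithm and Section~\ref{sec:exact} the exact one. Section~\ref{sec:discussion} discusses what remains open. All proofs are in the appendix.

\section{Background on Circular Transport and on Network Flows}\label{sec:background}

\subsection{Measures on the circle}

Let $\S_1=\R/\Z$, with arc-length distance $\dist$, and let $W_2$ be the corresponding Wasserstein distance. Given probability measures $\mu_1,\dots,\mu_n$ and weights $\lambda_i>0$ with sum one, a \emph{barycentre} is a minimiser of
\[
F(\nu)=\frac12\sum_{i=1}^n\lambda_iW_2^2(\nu,\mu_i).
\]
We write $F^*$ for the minimum, and note that $0\le F^*\le1/8$.

Let $\Qcal$ be the set of nondecreasing functions $Q:\R\to\R$ with $Q(u+1)=Q(u)+1$. We impose no convention at jumps. The derivative $\dd Q$ is a periodic measure, which we regard as a probability measure on $\S_1$. Denote by $[Q]$ the image of Lebesgue measure on $[0,1)$ under $Q$ modulo one, and call $Q$ a \emph{lift} of $[Q]$. Every measure has a lift, its periodic quantile function. Up to null sets, its other lifts are the shifts $Q^s=Q(\cdot+s)$, and we call $s$ the \emph{phase}. Note that
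\begin{equation}\label{eq:mean}
\int_0^1Q^s=s+\int_0^1Q .
\end{equation}
Jumps of $Q$ correspond to gaps in the support of $[Q]$, and intervals of constancy to atoms. Thus $[Q]$ has full support exactly when $Q$ is continuous, and it is atomless exactly when $Q$ is strictly increasing.

Write $\|\cdot\|$ for the norm of $L^2(0,1)$. The difference of two lifts is periodic, so $\|Q^s-R^s\|=\|Q-R\|$. \citet{delon} prove that
\begin{equation}\label{eq:delon}
W_2([Q],[R])=\min_{s\in\R}\|Q-R^s\|\qquad(Q,R\in\Qcal).
\end{equation}
If $[Q]$ is absolutely continuous and $s$ is optimal, the optimal transport map sends $Q(u)$ to $R^s(u)$; see \citet[Theorem~2]{bp}.

For a vector $v$ we put $\osc v=\max_iv_i-\min_iv_i$.

\subsection{Minimum-cost circulations}\label{sec:flows}

A \emph{network} is a directed graph in which each arc $e$, from $e^-$ to $e^+$, has a capacity $c_e\in[0,\infty]$ and a cost $\ell_e\in\R$. A \emph{circulation} is a vector $f$ with $0\le f_e\le c_e$ such that inflow equals outflow at every node. For a real function $\pi$ on the nodes, called a \emph{potential}, let
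\begin{equation}\label{eq:gamma}
\Gamma(\pi)=\sum_ec_e\,(\pi_{e^+}-\pi_{e^-}-\ell_e)_+ ,
\end{equation}
with $\infty\cdot0=0$. An arc of infinite capacity therefore expresses a constraint. If $\Gamma\not\equiv\infty$, linear programming duality gives
\begin{equation}\label{eq:lp}
\min_\pi\Gamma(\pi)=\max\Big\{-\sum_e\ell_ef_e:\ f\text{ a circulation}\Big\}.
\end{equation}
For integer data both sides have integer optimisers \citep{amo}. By \emph{solving} a network we mean finding such a pair, after clearing the denominators of the capacities and of the costs. Infinite capacities may be replaced by any number larger than the sum of the finite ones.

A network with $m$ arcs and $b$-bit integer data can be solved, with high probability, in time $m^{1+o(1)}b^{O(1)}$. \citet{chen} find an optimal circulation in this time. An optimal potential is then given by shortest-path distances in the residual graph, which \citet{bnw} compute within the same bound.

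\section{The Barycentre as a Convex Problem}\label{sec:convex}

The convexity of the cost in \eqref{eq:delon} is due to \citet{delon}. We need an exact expression for its second derivative.

\begin{lemma}\label{lem:second}
For $Q,R\in\Qcal$, the function $C(s)=\frac12\|Q^s-R\|^2$ is convex and tends to infinity as $|s|\to\infty$. Its second derivative is the periodic measure given on $\S_1$ by the law of $X-Y$, where $X\sim\dd Q$ and $Y\sim\dd R$ are independent. In particular:
\begin{enumerate}
\item $C$ is continuously differentiable if $[Q]$ or $[R]$ has full support;
\item $C$ is strictly convex if $[Q]$ or $[R]$ is atomless;
\item $1/\beta\le C''\le1/\alpha$ if $[R]$ has a density between $\alpha>0$ and $\beta\le\infty$.
\end{enumerate}
\end{lemma}

Fix lifts $Q_i$ of the data and let $C_{ij}(s)=\frac12\|Q_i^s-Q_j\|^2$. For $\theta\in\R^n$ define
\[
Q_\theta=\sum_i\lambda_iQ_i^{\theta_i}\in\Qcal,\qquad G(\theta)=\frac12\sum_i\lambda_i\|Q_i^{\theta_i}-Q_\theta\|^2 .
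\]

\begin{theorem}\label{thm:convex}
The function $G$ is convex, and
\begin{equation}\label{eq:pairs}
G(\theta)=\sum_{i<j}\lambda_i\lambda_jC_{ij}(\theta_i-\theta_j).
\end{equation}
Its minimum is attained and equals $F^*$. The barycentres are exactly the measures $[Q_\theta]$ with $\theta\in\argmin G$. If some $\mu_i$ is atomless, the barycentre is unique.
\end{theorem}

One consequence of \eqref{eq:pairs} will be used twice. Rotate each $\mu_i$ by $\omega_i$, that is, replace $Q_i$ by $Q_i+\omega_i$, where $\sum_i\lambda_i\omega_i=0$. By \eqref{eq:mean}, $C_{ij}(s)$ changes by $(\omega_i-\omega_j)s$ plus a constant. Hence
\begin{equation}\label{eq:tilt}
G(\theta)\quad\text{becomes}\quad G(\theta)+\sum_i\lambda_i\omega_i\theta_i+\text{const}.
\end{equation}
Thus rotating the data adds to $G$ an arbitrary linear function whose coefficients sum to zero.

\section{The Procrustes Algorithm}\label{sec:procrustes}

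\subsection{Convergence}

The algorithm starts from an absolutely continuous measure $\nu_0$. It obtains $\nu_{k+1}$ by pushing $\nu_k$ forward along the average of the lifted optimal maps from $\nu_k$ to the data \citep[Algorithm~1]{bp}. If $Q$ is a lift of $\nu_k$, this reads
\begin{equation}\label{eq:iteration}
\theta_i^k=\argmin_s\|Q_i^s-Q\|,\qquad\nu_{k+1}=[Q_{\theta^k}].
\end{equation}
We always use $Q_{\theta^k}$ as the lift of $\nu_{k+1}$ in the next step.

\begin{theorem}\label{thm:procrustes}
Suppose that at least one $\mu_i$ is absolutely continuous.
\begin{enumerate}
\item For every $\nu_0$, the iterates are absolutely continuous and converge in $W_2$.
\item If at most one of $\mu_1,\dots,\mu_n$ lacks full support, the limit is the barycentre, for every $\nu_0$.
\item If two or more lack full support, the data can be rotated individually so that the limit is not the barycentre, for all $\nu_0$ in a nonempty $W_2$-open set of absolutely continuous measures.
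\end{enumerate}
\end{theorem}

No smoothness is required, and the data need not be close to each other. The role of the gaps can be read from the fixed-point condition. At a point $\theta$ where all terms of \eqref{eq:pairs} are differentiable, we shall see that the iteration stops exactly when
\begin{equation}\label{eq:friction}
|\partial_iG(\theta)|\le\frac{\lambda_i^2}{2}\sum_{I\text{ gap of }\mu_i}|I|^2\qquad(i=1,\dots,n),
\end{equation}
where $|I|$ is the length of the arc $I$. Gaps therefore act on the phases like static friction.

When the densities are bounded, we obtain a rate and a stopping rule.

\begin{theorem}\label{thm:rate}
Suppose that each $\mu_i$ has a density between $\alpha_i>0$ and $\beta_i\le\infty$. Put $\Lambda=\sum_i\lambda_i/\alpha_i$ and $\kappa=\sum_i\lambda_i/\beta_i$, and assume $\kappa>0$. Then the barycentre $\bar\mu$ satisfies, for every $\nu_0$ and $k\ge0$,
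\[
W_2(\nu_{k+1},\bar\mu)\le\min\Big\{\Lambda\Big(1-\frac\kappa\Lambda\Big)^k,\ \frac{\Lambda^2}{2\kappa}\osc(\theta^{k+1}-\theta^k)\Big\}.
\]
The same bound holds in the distance $W_\infty$.
\end{theorem}

If all densities lie in $[\alpha,\beta]$, the factor is $1-\alpha/\beta$, whatever the value of $n$.

\subsection{An illustration}

Let $\mu_1$ be uniform on $[-1/8,1/8]$, let $\mu_2$ be its antipodal copy, and take equal weights. We may choose $\dd Q_1=\frac14\dd u+\frac34\delta_0$ and $Q_2=Q_1+\frac12$. For $s=\theta_1-\theta_2\in[0,1]$, Lemma~\ref{lem:second} gives
\[
G(\theta)=\frac1{32}-\frac7{128}\,s(1-s).
\]
The measure $[Q_\theta]$ has mass $1-s$ on an arc centred at $1/4$ and mass $s$ on an arc centred at $3/4$. The barycentre corresponds to $s=1/2$. However, for $0<s<1$ the left side of \eqref{eq:friction} is at most $7/128$ and the right side is $9/128$. All these measures are fixed points, and the algorithm never corrects the proportions of the two modes.

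\section{Exact Computation for Discrete Measures}\label{sec:exact}

Discrete measures always have gaps, so they call for a different method. In this section the data have $N$ atoms in total. All positions, masses and weights are integer multiples of $1/U$, for some integer $U\ge2$.

\begin{theorem}\label{thm:exact}
A minimiser of $G$, the value $F^*$ and a barycentre with at most $N$ atoms can be computed exactly by solving $O(\log U)$ networks, each with $O(N\log U)$ arcs and $O(\log U)$-bit data, together with $N\log^{O(1)}U$ further operations. In particular, they can be computed with high probability in time
\[
N^{1+o(1)}\log^{O(1)}U .
\]
\end{theorem}

The phases also describe the optimal couplings between the barycentre and the data. Rounding real inputs to multiples of $1/U$ changes $F$ uniformly by $O(N/U)$. Hence arbitrary discrete data can be handled to accuracy $\eps$ in the objective in time $N^{1+o(1)}\log^{O(1)}(1/\eps)$.

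By Lemma~\ref{lem:second}, the function \eqref{eq:pairs} has a corner for each pair of gaps in different measures. Treating it directly as a flow problem would take of the order of $N^2$ arcs. The next two subsections show how to do with almost linearly many.

\subsection{A dual problem}

Call $H\in\Qcal$ an \emph{inverse} of $Q\in\Qcal$ if the inequalities $Q(u)<x$ and $u<H(x)$ are equivalent for almost all $(u,x)$. This relation is symmetric, and every element of $\Qcal$ has an inverse. For $t,y\in\R$ and $r\ge0$ define
\begin{equation}\label{eq:psi}
\begin{aligned}
\psi_H(t,y,r)&=(H(y-r)-t)_++(t-H(y+r))_+,\\
\Psi_H(t,y)&=\int_0^\infty\psi_H(t,y,r)\,\dd r .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:area}
If $H$ and $H_R$ are inverses of $Q$ and $R$, then
\[
\frac12\|Q-R\|^2=\int_0^1\Psi_H(H_R(\xi),\xi)\,\dd\xi .
\]
\end{lemma}

Let $H_i\in\Qcal$ extend the function $\xi\mapsto\mu_i([0,\xi])$ on $[0,1)$, and choose $Q_i$ to be an inverse of $H_i$. The atoms of $\mu_i$ cut $[0,1)$ into intervals $I_a$, $a\in J_i$, on which $H_i$ takes constant values $u_a\in[0,1]$. We take the index sets $J_i$ disjoint. Their union $J$ has at most $2N$ elements. For $a\in J_i$ put
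\[
w_a=\lambda_i|I_a|,\qquad \xi_a=\text{midpoint of }I_a,\qquad t_a(\theta)=u_a-\theta_i .
\]
Then $w_a\ge U^{-2}$ and $\sum_aw_a=1$. For $t\in\R^J$ and $H\in\Qcal$, let
\[
E(t,H)=\sum_i\lambda_i\sum_{a\in J_i}\int_{I_a}\Psi_H(t_a,\xi)\,\dd\xi .
\]
The function $H_i-\theta_i$ is an inverse of $Q_i^{\theta_i}$. By Lemma~\ref{lem:area}, $E(t(\theta),H)=\frac12\sum_i\lambda_i\|Q-Q_i^{\theta_i}\|^2$, where $Q$ is an inverse of $H$. Therefore
\begin{equation}\label{eq:GE}
G(\theta)=\min_{H\in\Qcal}E(t(\theta),H).
\end{equation}

We now let the $t_a$ move independently, and introduce multipliers for the constraint $t=t(\theta)$. Call $y\in\R^J$ \emph{balanced} if
\begin{equation}\label{eq:balanced}
\sum_{a\in J_i}w_a(y_a-\xi_a)=0\qquad(i=1,\dots,n).
\end{equation}
One may think of $y_a$ as the place to which $I_a$ is sent. Then \eqref{eq:balanced} is a discrete form of the condition of \citet[Theorem~3]{bp} that an optimal displacement has zero mean with respect to arc length. Set
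\[
\Lcal_y(t,H)=E(t,H)-\sum_aw_a(y_a-\xi_a)(t_a-u_a).
\]

\begin{proposition}\label{prop:dual}
For balanced $y$, define a function on $\S_1$ by
\[
K_y(z)=\frac18+\sum_aw_a\Big(u_a(y_a-\xi_a)-\frac12y_a^2+\frac12\dist\big(y_a+\tfrac12,z\big)^2\Big).
\]
Then, for all $t\in\R^J$ and $H\in\Qcal$,
\begin{equation}\label{eq:split}
\Lcal_y(t,H)=\sum_aw_a\Psi_H(t_a,y_a)+\int_{\S_1}K_y\,\dd H .
\end{equation}
Consequently $D(y):=\min_zK_y(z)$ satisfies $D(y)=\min_{t,H}\Lcal_y(t,H)\le F^*$.
\end{proposition}

Each balanced vector thus certifies a lower bound on $F^*$. Evaluating it only requires the intrinsic mean of the weighted points $y_a+\frac12$.

\subsection{Refinement by sparse networks}\label{sec:network}

Fix a balanced $y$ and let $\Delta(y)=F^*-D(y)$. By \eqref{eq:split}, the residual $\Rcal=\Lcal_y-D(y)$ is a sum of nonnegative terms. Since $\psi_H(t,y,r)$ is nonincreasing in $r$, its integral can be estimated within a factor of two from its values at the powers of two. This is the source of sparsity.

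Choose an integer $B$ with $2^B>18U^5$. Let $\eps=2^{-B}$ and $\Bcal=\{2^{-B},2^{-B+1},\dots,2^B\}$. Let $z_1<\dots<z_M$ be the points $y_a\pm r$ reduced to $[0,1)$, for $a\in J$ and $r\in\Bcal$, and put $z_{M+1}=z_1+1$. Let $k_j\ge0$ be the minimum of $K_y-D(y)$ on $[z_j,z_{j+1}]$, rounded down to a multiple of $\eps$. Define
\begin{equation}\label{eq:sparse}
\widetilde\Rcal(t,H)=\sum_{a\in J}\sum_{r\in\Bcal}\frac{w_ar}2\,\psi_H(t_a,y_a,r)+\sum_{j=1}^Mk_j\big(H(z_{j+1})-H(z_j)\big).
\end{equation}
This depends on $H$ only through the values $h_j=H(z_j)$, which are subject to $h_1\le\dots\le h_M\le h_{M+1}:=h_1+1$.

Minimising $\widetilde\Rcal(t(\theta),H)$ is a problem of the form \eqref{eq:gamma}. The network $\mathcal N(y)$ has a node for each measure $i$, each index $a$ and each point $z_j$ with $j\le M$. Their potentials are $-\theta_i$, $t_a$ and $h_j$. Its arcs are as follows.
\begin{itemize}
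\item For each $a$ and $r\in\Bcal$, two arcs of capacity $w_ar/2$ represent the two positive parts in \eqref{eq:psi}. Their costs are integers, because $H(y_a\pm r)$ is some $h_j$ plus a known integer.
\item For each $j$, an arc of capacity $k_j$ represents $k_j(h_{j+1}-h_j)_+$, and an opposite arc of infinite capacity imposes $h_j\le h_{j+1}$. Their costs are $0$, or $-1$ and $1$ when $j=M$.
\item For each $a\in J_i$, two opposite arcs of infinite capacity and costs $\pm u_a$ impose $t_a=u_a-\theta_i$. We call these arcs \emph{rigid}.
\end{itemize}

\begin{proposition}\label{prop:step}
Let $y$ be balanced with $\Delta(y)\le1$. Solve $\mathcal N(y)$. Let $\theta\in U^{-1}\Z^n$ be given by the optimal potential, and let $p_a$ be the net flow from $a\in J_i$ to $i$ in the optimal circulation. Then $y'_a=y_a+p_a/w_a$ defines a balanced vector, and
\[
\Delta(y')\le\min\Big\{\Delta(y),\ \frac12\Delta(y)+2\eps\Big\},\qquad G(\theta)\le F^*+\Delta(y)+4\eps .
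\]
\end{proposition}

Each round halves the duality gap, up to rounding. This leads to Algorithm~\ref{alg:exact}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{input} Discrete measures $\mu_i$ and weights $\lambda_i$ with common denominator $U$.\;
Set $y_a=\xi_a$ for all $a$, and let $B$ be the least integer with $2^B>18U^5$.\;
\For{$B+1$ rounds}{
Build and solve $\mathcal N(y)$, obtaining $\theta$ and $p$.\;
Replace each $y_a$ by $y_a+p_a/w_a$.\;
}
Output $\theta$, $G(\theta)$ and $[Q_\theta]$.
\caption{\label{alg:exact}Exact Circular Barycentre}
\end{algorithm}

\subsection{From networks to barycentres}

It may seem excessive to call a general flow solver for a one-dimensional problem. The next result shows that circular barycentres contain all networks.

\begin{theorem}\label{thm:converse}
Consider a network without loops, with $n\ge2$ nodes and $m\ge1$ arcs, integer capacities in $[1,W]$ and integer costs in $[-W,W]$. In time $(m+n)\log^{O(1)}(mnW)$ one can construct $n$ equally weighted measures on $\S_1$, their lifts, and numbers $A$, $A'>0$, $\eta>0$, with the following properties. The measures have $O(m+n)$ atoms in total and common denominator $(mnW)^{O(1)}$. Moreover,
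\[
F^*=A+A'\min\Gamma,
\]
and $\theta/\eta$ minimises $\Gamma$ for every minimiser $\theta$ of $G$.
\end{theorem}

For example, computing $F^*$ in time $N\log^{O(1)}U$ would give the value of a minimum-cost flow, and hence of a maximum flow, in nearly linear time on every graph. In the other direction, a nearly linear network solver would give this running time for barycentres, by Theorem~\ref{thm:exact}.

\section{Discussion}\label{sec:discussion}

We have shown that barycentres on the circle solve a convex problem, and that for discrete data this problem is one of network flow. For positive densities, Theorem~\ref{thm:procrustes} guarantees that the base point used in the PCA of \citet{bp} converges to the true barycentre. When several data have gaps the iteration can stall. Algorithm~\ref{alg:exact}, applied to a discretisation of the data, is not affected by gaps.

We have not run numerical experiments. The almost linear flow solver is at present a theoretical tool, but Algorithm~\ref{alg:exact} is exact with any network solver, and its practical performance should be tested.

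Some questions remain. Our running time depends on $\log U$, and we do not know the best bound in terms of $N$ alone. For piecewise constant densities with gaps, one would like high accuracy without a fine discretisation. Finally, Fr\'echet regression uses weights of both signs, for which \eqref{eq:pairs} need not be convex.

\appendix

\section{Technical Preliminaries}

\subsection{Proof of Lemma \ref{lem:second}}

\begin{proof}
By \eqref{eq:mean}, $\|Q^s-R\|\ge|s+\int_0^1(Q-R)|$, so $C$ tends to infinity. Suppose first that $Q$ and $R$ are smooth. Periodicity gives $\int_0^1(Q^s-R)(Q^s-R)'=0$, and hence
\[
C'(s)=\int_0^1(Q^s-R)(Q^s)'=\int_0^1(Q^s-R)R',\qquad C''(s)=\int_0^1Q'(u+s)R'(u)\,\dd u .
\]
The last expression is the density of $X-Y$. In general, mollify $Q$ and $R$. The functions $C$ then converge locally uniformly and the laws of $X-Y$ converge weakly. Thus the formula holds in the sense of distributions, and $C$ is convex.

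If one of two independent variables on $\S_1$ is atomless, has full support, or has a density between given bounds, then the same is true of their difference. Under the three hypotheses of the lemma, one of $\dd Q$ and $\dd R$ is respectively atomless, fully supported, or has a density between $1/\beta$ and $1/\alpha$. The three conclusions follow.
\end{proof}

\subsection{Proof of Lemma \ref{lem:area}}

\begin{proof}
The integral $\frac12\int_0^1(R-Q)_+^2$ is the volume of the part of
\[
\{(u,x,\xi)\in\R^3:\ Q(u)<x<\xi<R(u)\}
\]
where $0\le u<1$. The set is invariant under translation by $(1,1,1)$, so we may instead take the part where $0\le\xi<1$. Up to a null set, it is described by $x<\xi$ and $H_R(\xi)<u<H(x)$. Writing $x=\xi-r$, we obtain
\[
\frac12\int_0^1(R-Q)_+^2=\int_0^1\!\!\int_0^\infty\big(H(\xi-r)-H_R(\xi)\big)_+\,\dd r\,\dd\xi .
\]
The set $\{R(u)<\xi<x<Q(u)\}$ gives the other term of \eqref{eq:psi} in the same way.
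\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:convex}}

\begin{proof}
Formula \eqref{eq:pairs} is the expression of a variance through pairwise distances. By Lemma~\ref{lem:second}, $G$ is convex and tends to infinity with $\osc\theta$. It is unchanged when a constant is added to all phases, so its minimum is attained. For every $Q\in\Qcal$,
\begin{equation}\label{eq:variance}
\frac12\sum_i\lambda_i\|Q-Q_i^{\theta_i}\|^2=G(\theta)+\frac12\|Q-Q_\theta\|^2 .
\end{equation}
By \eqref{eq:delon}, the minimum of the left side over $\theta$ is $F([Q])$. Hence $F([Q])\ge\min G$, with equality exactly when $Q=Q_\theta$ almost everywhere for a minimiser $\theta$ of $G$.

If $\mu_i$ is atomless, every $C_{ij}$ is strictly convex. All minimisers then have the same differences $\theta_i-\theta_j$, and so they define the same measure.
\end{proof}

\subsection{Proof of Theorem \ref{thm:procrustes}}

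\begin{proof}
Say that $\mu_1$ is absolutely continuous. Since all lifts are nondecreasing,
\[
|Q_\theta(u)-Q_\theta(v)|\ge\lambda_1|Q_1^{\theta_1}(u)-Q_1^{\theta_1}(v)| .
\]
Thus $Q_1^{\theta_1}=g\circ Q_\theta$ for some Lipschitz $g:\R\to\R$. If $Z\subset\R$ is null, then so is $g(Z)$, and therefore so is $Q_\theta^{-1}(Z)\subset(Q_1^{\theta_1})^{-1}(g(Z))$. It follows that every $[Q_\theta]$ is absolutely continuous.

By Lemma~\ref{lem:second} and \eqref{eq:variance}, the function
\begin{equation}\label{eq:update}
s\mapsto\frac12\|Q_i^s-Q_\theta\|^2=\sum_{j=1}^n\lambda_jC_{ij}(s-\theta_j)-G(\theta)
\end{equation}
has a unique minimiser $S_i(\theta)$. The iteration \eqref{eq:iteration} is $\theta^{k+1}=S(\theta^k)$.

\emph{Item 1.} In terms of right derivatives,
\[
S_i(\theta)=\inf\Big\{s:\ \sum_j\lambda_jC_{ij}'(s-\theta_j)\ge0\Big\}.
\]
The sum is nonincreasing in each $\theta_j$, so $S$ preserves the coordinatewise order. It also commutes with the addition of a constant to all coordinates. Applying $S$ to the inequalities $\theta-c\le\theta'\le\theta+c$, where $c=\|\theta-\theta'\|_\infty$, gives
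\begin{equation}\label{eq:nonexp}
\|S(\theta)-S(\theta')\|_\infty\le\|\theta-\theta'\|_\infty ,
\end{equation}
as in \citet{crandall}. Next, \eqref{eq:variance} and the definition of $S$ give
\begin{equation}\label{eq:descent}
G(S(\theta))\le\frac12\sum_i\lambda_i\|Q_i^{S_i(\theta)}-Q_\theta\|^2=F([Q_\theta])\le G(\theta).
\end{equation}
The last inequality is strict unless $S(\theta)=\theta$, by uniqueness of the minimisers.

In particular, minimisers of $G$ are fixed points, so the sequence $(\theta^k)$ is bounded by \eqref{eq:nonexp}. Let $\bar\theta$ be a cluster point. Since $G(\theta^k)$ is nonincreasing and $G$ and $S$ are continuous, $G(S(\bar\theta))=G(\bar\theta)$. Hence $\bar\theta$ is fixed. By \eqref{eq:nonexp}, $\|\theta^k-\bar\theta\|_\infty$ is nonincreasing, so the whole sequence converges. Translation is continuous in $L^2$, and therefore $\nu_k\to[Q_{\bar\theta}]$ in $W_2$. By \eqref{eq:descent}, the value of $F$ at the limit is $G(\bar\theta)$.

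\emph{The fixed-point condition.} Suppose that all terms of \eqref{eq:pairs} are differentiable at $\theta$. The subdifferential of \eqref{eq:update} at $s=\theta_i$ is then
\[
\lambda_i^{-1}\partial_iG(\theta)+\lambda_i\,\partial C_{ii}(0).
\]
The function $C_{ii}$ is even. By Lemma~\ref{lem:second}, the mass of $C_{ii}''$ at zero is the sum $\sigma_i$ of the squared jumps of $Q_i$ in one period. Thus $\partial C_{ii}(0)=[-\sigma_i/2,\sigma_i/2]$, and $S(\theta)=\theta$ is equivalent to \eqref{eq:friction}.

\emph{Item 2.} Each pair $i\ne j$ contains a measure of full support, so all terms of \eqref{eq:pairs} are differentiable everywhere. By \eqref{eq:friction}, $\partial_iG(\bar\theta)=0$ for all indices except possibly one. The partial derivatives sum to zero, so the remaining one vanishes as well. Since $G$ is convex, $\bar\theta$ is a minimiser.

\emph{Item 3.} Let $\mu_i$ and $\mu_j$ have gaps, with $i\ne j$. Choose any $\theta$ at which all terms of \eqref{eq:pairs} are differentiable. Rotations preserve this property and the lengths of the gaps. By \eqref{eq:tilt}, we can rotate the data so that $\partial_iG(\theta)=\tau$, $\partial_jG(\theta)=-\tau$, and all other partial derivatives vanish. For small $\tau>0$, condition \eqref{eq:friction} holds. Thus $\theta$ is fixed, although $G(\theta)>F^*$.

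Let $\nu_0$ tend to $[Q_\theta]$ in $W_2$. By \eqref{eq:delon}, we can choose its lift $Q$ so that $\|Q-Q_\theta\|\to0$. For each $l$, the functions $s\mapsto\|Q_l^s-Q\|$ then converge uniformly to a continuous coercive function with unique minimiser $\theta_l$. Hence $\theta^0\to\theta$. By \eqref{eq:nonexp}, $\|\bar\theta-\theta\|_\infty\le\|\theta^0-\theta\|_\infty$. Therefore $G(\bar\theta)>F^*$ for every $\nu_0$ close enough to $[Q_\theta]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}
Let $\theta^*$ minimise $G$ and put $e^k=\theta^k-\theta^*$. The first-order conditions for \eqref{eq:update} are
\[
\sum_j\lambda_jC_{ij}'(\theta_i^{k+1}-\theta_j^k)=0=\sum_j\lambda_jC_{ij}'(\theta_i^*-\theta_j^*).
\]
Subtracting and using Lemma~\ref{lem:second}, we find numbers $v_{ij}\in[1/\beta_j,1/\alpha_j]$ with
\[
\sum_j\lambda_jv_{ij}(e_i^{k+1}-e_j^k)=0 .
\]
So each $e_i^{k+1}$ is a convex combination of the $e_j^k$, in which $e_j^k$ has weight at least $\lambda_j/(\beta_j\Lambda)$. These lower bounds do not depend on $i$, and their sum is $\kappa/\Lambda$. It follows that
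\begin{equation}\label{eq:contract}
\osc e^{k+1}\le(1-\kappa/\Lambda)\osc e^k .
\end{equation}

Let $Q$ be the lift of $\nu_0$. The norms $\|Q_i^{\theta_i^0}-Q\|$ and $\|Q_i^{\theta_i^*}-Q_{\theta^*}\|$ are Wasserstein distances, hence at most $1/2$. By \eqref{eq:mean}, $|e_i^0-\int_0^1(Q-Q_{\theta^*})|\le1$ for every $i$, so $\osc e^0\le2$. We also have $\osc e^k\le\osc(\theta^{k+1}-\theta^k)+\osc e^{k+1}$. Combining these facts with \eqref{eq:contract} gives
\[
\osc e^k\le\min\Big\{2(1-\kappa/\Lambda)^k,\ \frac\Lambda\kappa\osc(\theta^{k+1}-\theta^k)\Big\}.
\]
Finally, add a constant to $\theta^*$ so that $\|e^k\|_\infty=\frac12\osc e^k$. This does not change $[Q_{\theta^*}]=\bar\mu$. Each $Q_j$ is $(1/\alpha_j)$-Lipschitz, so $\sup|Q_{\theta^k}-Q_{\theta^*}|\le\frac\Lambda2\osc e^k$. The coupling given by these two lifts proves the bound in $W_\infty$, and hence in $W_2$.
\end{proof}

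\subsection{Proof of Proposition \ref{prop:dual}}

\begin{proof}
We have
\[
\Psi_H(t,y)=\int_{-\infty}^y(H(x)-t)_+\,\dd x+\int_y^\infty(t-H(x))_+\,\dd x ,
\]
whose derivative in $y$ is $H(y)-t$ almost everywhere. If $\Phi$ is a primitive of $H$, it follows that
\[
\Psi_H(t_a,\xi)=\Psi_H(t_a,y_a)+\Phi(\xi)-\Phi(y_a)+t_a(y_a-\xi).
\]
Integrating over $I_a$ and summing, we get
\begin{equation}\label{eq:primitive}
\Lcal_y(t,H)=\sum_aw_a\Psi_H(t_a,y_a)+\sum_aw_au_a(y_a-\xi_a)+\Big(\int_0^1\Phi-\sum_aw_a\Phi(y_a)\Big).
\end{equation}
Since $y$ is balanced, $\sum_aw_ay_a=\sum_aw_a\xi_a=1/2$. The last bracket is therefore unchanged when an affine function is added to $\Phi$.

The second derivative of $x\mapsto\frac12\dist(x+\frac12,z)^2$ is $1-\sum_{q\in\Z}\delta_{z+q}$. Comparing second derivatives, we see that, up to an affine function,
\[
\Phi(x)=\frac{x^2}2-\frac12\int_{\S_1}\dist\big(x+\tfrac12,z\big)^2\,\dd H(z).
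\]
The integral of the right side over $[0,1]$ is $\frac16-\frac1{24}=\frac18$. Substituting in \eqref{eq:primitive} gives \eqref{eq:split}.

The right side of \eqref{eq:split} is at least $D(y)$. Equality holds when $\dd H$ is a Dirac mass at a minimiser of $K_y$ and $t_a=H(y_a)$. Finally, \eqref{eq:balanced} gives
\begin{equation}\label{eq:agree}
\Lcal_y(t(\theta),H)=E(t(\theta),H),
\end{equation}
so $D(y)\le F^*$ by \eqref{eq:GE}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:step}}

\begin{proof}
The constraints of $\mathcal N(y)$ are feasible, for instance with zero phases and $H$ the identity. Its costs are multiples of $1/U$, so the optimal potential has the same property. Let $\rho$ be its optimal value, that is, the minimum of $\widetilde\Rcal(t(\cdot),\cdot)$.

\emph{The network underestimates the residual.} Monotonicity in $r$ gives
\[
\frac r2\,\psi_H(t_a,y_a,r)\le\int_{r/2}^r\psi_H(t_a,y_a,s)\,\dd s .
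\]
Also $\int(K_y-D(y))\,\dd H\ge\sum_jk_j(H(z_{j+1})-H(z_j))$, as is seen by splitting the Riemann--Stieltjes integral over $[z_1,z_{M+1}]$ at the points $z_j$. Hence
\begin{equation}\label{eq:under}
0\le\widetilde\Rcal(t,H)\le\Rcal(t,H)\qquad\text{for all }t\in\R^J,\ H\in\Qcal .
\end{equation}
By \eqref{eq:GE} and \eqref{eq:agree}, the minimum of $\Rcal(t(\cdot),\cdot)$ is $\Delta(y)$. Thus $0\le\rho\le\Delta(y)\le1$.

\emph{At its optimum it loses a factor of two.} Take the optimal potential, with $t=t(\theta)$. Define $H\in\Qcal$ by $H(z_j)=h_j$, letting it pass from $h_j$ to $h_{j+1}$ in a single jump at a minimum point of $K_y$ on $[z_j,z_{j+1}]$. This is possible even when that point is an endpoint, since no one-sided continuity is required. Then
\begin{equation}\label{eq:chain}
\int(K_y-D(y))\,\dd H\le\sum_jk_j(h_{j+1}-h_j)+\eps .
\end{equation}
Write $\psi_a(r)=\psi_H(t_a,y_a,r)$. The terms with $r=1$ in \eqref{eq:sparse} give $\sum_aw_a\psi_a(1)\le2\rho\le2$, so $\psi_a(1)\le2U^2$. At most one of the two positive parts in \eqref{eq:psi} is nonzero, and therefore $\psi_a(r+1)=(\psi_a(r)-1)_+$. It follows that $\sum_aw_a\psi_a(0)\le3$, and that $\psi_a(r)=0$ for $r\ge2U^2+1$, in particular for $r\ge2^B$. Splitting the integral into $[0,\eps]$ and the intervals $[r,2r]$ with $r\in\Bcal$, we obtain
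\[
\sum_aw_a\Psi_H(t_a,y_a)\le3\eps+\sum_a\sum_{r\in\Bcal}w_ar\,\psi_a(r).
\]
Together with \eqref{eq:chain}, this gives
\begin{equation}\label{eq:over}
\Delta(y)\le G(\theta)-D(y)\le\Rcal(t,H)\le2\rho+4\eps .
\end{equation}
Since $\rho\le\Delta(y)$, we conclude that $G(\theta)-F^*\le\Delta(y)+4\eps$.

\emph{The circulation improves the dual.} Let $f$ be the optimal circulation. Conservation at node $i$ gives $\sum_{a\in J_i}p_a=0$, so $y'$ is balanced.

Now let $t\in\R^J$ and $H\in\Qcal$ be arbitrary. Consider the potential $\pi$ with values $0$, $t_a$ and $H(z_j)$ on the three kinds of nodes, and put $x_e=\pi_{e^+}-\pi_{e^-}-\ell_e$. By conservation and \eqref{eq:lp}, $\sum_ef_ex_e=\rho$. The rigid arc from $a$ to $i$ has $x_e=u_a-t_a$, and the opposite arc has the opposite value. So the rigid arcs contribute $-\sum_ap_a(t_a-u_a)$ to this sum. On the other arcs $f_ex_e\le c_e(x_e)_+$, and these upper bounds add up to $\widetilde\Rcal(t,H)$. Thus
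\[
\rho\le\widetilde\Rcal(t,H)-\sum_ap_a(t_a-u_a).
\]
Using \eqref{eq:under}, we get
\[
\Lcal_{y'}(t,H)=D(y)+\Rcal(t,H)-\sum_ap_a(t_a-u_a)\ge D(y)+\rho .
\]
By Proposition~\ref{prop:dual}, $\Delta(y')\le\Delta(y)-\rho$. Both bounds on $\Delta(y')$ follow, because $\rho\ge0$ and, by \eqref{eq:over}, $\rho\ge\frac12\Delta(y)-2\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
\emph{Exactness.} The initial vector $y=(\xi_a)$ is balanced and has $D(y)\ge\frac18-\frac12$, so $\Delta(y)\le1$. Proposition~\ref{prop:step} then applies in every round. After $B$ rounds, $\Delta(y)\le2^{-B}+4\eps=5\eps$. The last round therefore returns $\theta\in U^{-1}\Z^n$ with
\[
F^*\le G(\theta)\le F^*+9\eps .
\]
For such $\theta$, the step functions $Q_i^{\theta_i}$ have their jump points in $U^{-1}\Z$, and between jumps they take values in $U^{-1}\Z$. By \eqref{eq:pairs}, $G(\theta)$ is an integer multiple of $1/(2U^5)$. The argument works for every larger $B$ as well. Hence $F^*$ is a limit of such multiples, and is itself one. Since $9\eps<1/(2U^5)$, we have $G(\theta)=F^*$.

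By Theorem~\ref{thm:convex}, $[Q_\theta]$ is a barycentre. It has at most $N$ atoms, because $Q_\theta$ has at most $N$ jumps per period. We obtain it, together with $G(\theta)$, by sorting the jumps and updating $\sum_i\lambda_iQ_i^{\theta_i}$ and $\sum_i\lambda_i(Q_i^{\theta_i})^2$ at each of them.

\emph{Size of the numbers.} We have $B=O(\log U)$ and $N\le U^2$. In every round $D(y)\ge-1$, while
\[
K_y\le\frac14+\sum_aw_a\Big(|y_a|-\frac{y_a^2}2\Big)\le\frac54-\frac14\sum_aw_ay_a^2 .
\]
Hence $|y_a|\le3U$. The costs in $\mathcal N(y)$ are thus multiples of $1/U$ of size $O(2^B)$. The finite capacities are multiples of $\eps/(2U^2)$. They are at most $2^B$, since $k_j\le1/8$. Consequently each $p_a$ is a multiple of $\eps/(2U^2)$, and each $w_ay_a$ remains a multiple of $\eps/(2U^3)$ throughout. In particular, $y_a$ is always a rational number with $O(B)$ bits.

\emph{Building the networks.} There are $O(NB)$ points $z_j$ and $O(NB)$ arcs. To evaluate $K_y$, put $q_a=\lfloor y_a-z\rfloor+\frac12$. Then
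\[
w_a\Big(-\frac12y_a^2+\frac12\dist\big(y_a+\tfrac12,z\big)^2\Big)=-w_ay_a(z+q_a)+\frac12w_a(z+q_a)^2 .
\]
So $K_y$ is piecewise quadratic, with breakpoints at the $y_a$ modulo one. All its coefficients have $O(B)$ bits over a common denominator. Sort the breakpoints together with the $z_j$, and sweep once around the circle. Each $q_a$ changes once, and each change updates the coefficients in $O(1)$ arithmetic operations. Minimising the quadratic on each piece gives $D(y)$ and all the $k_j$ exactly, in time $N\log^{O(1)}U$.

There are $B+1$ rounds. The bound for solving a network in Section~\ref{sec:flows} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}

\begin{proof}
Shortest-path distances in the residual graph, from an auxiliary source joined to all nodes at cost zero, give a minimiser of $\Gamma$ with oscillation at most $nW$. Add arcs of capacity one and cost $nW$, in both directions, between the first node and every other node. The minimum is unchanged. Every minimiser of the new function minimises the old one and has oscillation at most $2nW$. After updating $m$ and replacing $W$ by $2nW$, we may therefore assume that every minimiser of $\Gamma$ has oscillation at most $W$.

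Put $d=1/(m+n)$, $\eta=d/(4W)$ and $\gamma=1/(2mW)$. Assign to the arcs and nodes distinct points $s_e,s_i\in\S_1$ that are multiples of $d$. Let $Q_i\in\Qcal$ be right-continuous, with $Q_i(0)=0$ and
\[
\dd Q_i=\gamma\sum_{e:\,e^+=i}c_e\,\delta_{s_e+\eta\ell_e}+\gamma\sum_{e:\,e^-=i}\delta_{s_e}+b_i\,\delta_{s_i},
\]
where $b_i\ge1/2$ makes the total mass one. The measures $[Q_i]$ have $2m+n$ atoms in total. Give them weights $1/n$.

Atoms of $\dd Q_i$ and $\dd Q_j$ that come from different arcs or nodes are at distance at least $d-2\eta W=d/2$. By Lemma~\ref{lem:second}, for $i\ne j$ only the arcs between $i$ and $j$ contribute to $C_{ij}''$ on $(-d/2,d/2)$. Such an arc contributes mass $\gamma^2c_e$, at $\eta\ell_e$ if $e^+=i$ and at $-\eta\ell_e$ if $e^+=j$. By \eqref{eq:pairs}, on the open convex set $O=\{\theta:\osc\theta<d/2\}$ we have
\begin{equation}\label{eq:encode}
G(\theta)=A'\,\Gamma(\theta/\eta)+\sum_ig_i\theta_i+\text{const},\qquad A'=\frac{\gamma^2\eta}{n^2},
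\end{equation}
for some $g$ with $\sum_ig_i=0$.

Rotate the $i$th measure by $-ng_i$. By \eqref{eq:tilt} this removes the linear term, so that $G=A+A'\Gamma(\cdot/\eta)$ on $O$, for a constant $A$. The minimisers of $\Gamma(\cdot/\eta)$ have oscillation at most $d/4$. They are thus local minimisers of $G$, and global ones by convexity. There are no other minimisers in $O$. A minimiser outside $O$ would be joined to them by a segment of minimisers, and this segment would contain a point of $O$ with oscillation above $d/4$, which is impossible. This proves the claims about $F^*$ and $\theta$.

It remains to compute $g$ and $A$. Before rotating, take $\theta_i=\eta i/(n+1)$. This point lies in $O$. The jumps of the functions $Q_i^{\theta_i}$ occur at distinct places, because the $\ell_e$ are integers. Now $G(\theta)$ is the integral over one period of the periodic step function
\[
V=\frac1{2n}\sum_i(Q_i^{\theta_i})^2-\frac12Q_\theta^2 ,
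\]
and $\partial_iG(\theta)$ is the sum of the jumps of $V$ at the jump points of $Q_i^{\theta_i}$ in that period. One sweep through the sorted jumps therefore gives $\nabla G(\theta)$, and \eqref{eq:encode} then gives $g$. After rotating, a second sweep gives $G(\theta)$ and hence $A$. All numbers involved are bounded by $(mnW)^{O(1)}$ and have a common denominator of that size.
\end{proof}

\end{document}
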